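\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\sS}{\mathsf{S}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Dyadic Debiased Machine Learning with Unobserved Confounders:\\ The Trace-Class Threshold for Root-$N$ Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
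\maketitle

\begin{abstract}
We study the average effect of a dyadic treatment, such as a trade agreement, when the confounders are unobserved attributes of the $N$ nodes and may have any dimension. We assume exchangeable sampling, bounded outcomes, overlap, and unconfoundedness given the node attributes. The outcome regressions are unrestricted. If the propensity score, viewed as an integral operator, lies in a ball of the Schatten class $S_p$ with $1\le p\le2$, the minimax rate is $N^{-1/2}+(N\log N)^{-(1/p-1/2)}$. Within this scale, root-$N$ estimation is therefore possible exactly in the trace class $p=1$. One polynomial-time estimator attains the rate for all $p$. It is asymptotically normal at every fixed trace-class model with a non-degenerate limiting variance. For bounded linear and IV regressions, and for logit link formation with a binary regressor, we obtain confidence intervals that are valid uniformly over trace-norm balls under an identification condition.
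\end{abstract}

\section{Introduction}

Countries that sign a free trade agreement (FTA) differ from countries that do not. This complicates the study of why agreements form and of what they do to trade (Baier and Bergstrand, 2009). Chiang, Ma, Rodrigue and Sasaki (2021) address the problem by allowing a long list of controls. Their dyadic double/debiased machine learning (DML) gives root-$N$ inference when the confounders are observed and the nuisance functions can be learned quickly enough. Any list may, however, omit an attribute that matters.

Dyadic data offer a way out that cross sections do not. Each node appears in $N-1$ pairs, so its behavior toward third parties carries information about its unobserved attributes. This paper asks how far that information goes. When can one control for \emph{all} attributes of the two nodes, observed or not, and still estimate at the root-$N$ rate?

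The answer depends on the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the propensity score, regarded as the kernel of an integral operator. Assume exchangeable sampling, bounded outcomes, overlap, and unconfoundedness given the node attributes. Over the models with $\sum_k\sigma_k^p\le M^p$, where $1\le p\le2$ and $M\ge1$ are fixed, we show that the minimax rate for the average treatment effect (ATE) is
\begin{align}\label{eq:headline}
N^{-1/2}+(N\log N)^{-(1/p-1/2)}
\end{align}
(Theorems \ref{thm:ate} and \ref{thm:lower}). The root-$N$ rate thus holds for summable singular values and is lost at every $p>1$. Nothing is assumed about the dimension of the confounders, their distribution, or the way outcomes depend on them. Summability covers familiar models. For example, it holds in the latent-distance logit model in every dimension, provided that the link probability at distance zero is bounded by a constant below one half (Lemma \ref{lem:lowlevel}).

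We also revisit the three examples of Chiang et al.\ (2021), namely linear regression, IV regression and logit link formation, with unobserved node attributes in place of observed controls. The variables are bounded, the coefficients may vary across pairs, and the logit regressor is binary. Under an identification condition, our confidence intervals are valid uniformly over a whole trace-norm ball. We also find exact minimax rates beyond the trace class (Theorem \ref{thm:coef}).

The method has two steps. First, we use the dyads that join different folds, which are left out of the two-fold dyadic cross fitting of Chiang et al.\ (2021), to predict held-out dyads. The prediction error may remain large in mean square, but its \emph{operator} norm is always $O_P(\sqrt{\log N/N})$. Paired with one trace-class kernel, this bounds the DML bias by $\sqrt{\log N/N}$, which is slightly too large. Second, we estimate most of that bias from products of residuals around cycles of length up to a multiple of $\log N$. This divides the bound by $\log N$.

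The results have limits. The treatment must vary given the two nodes, so effects of distance or GDP themselves are not identified here. The lower bounds use heterogeneous effects and are not claimed for constant-coefficient submodels. For the ATE, the rate is uniform over a trace-norm ball, but our normal approximation also requires uniformly summable singular values. Finally, the tuning constants are chosen for the proofs and are not recommendations for samples of realistic size.

\medskip\noindent
{\bf 1.1. Relation to the Econometrics Literature:}
DML (Chernozhukov et al., 2018) was adapted to exchangeable arrays by Chiang, Kato, Ma and Sasaki (2022), Chiang et al.\ (2021), and Chen and Chiang (2026), all with observed controls. Graham (2017) allows additive unobserved heterogeneity in link formation, and Zeleneev (2020) allows nonparametric heterogeneity with constant slopes.

Hoshino and Yanagi (2024) study dyadic treatment effects under the same kind of unconfoundedness as ours. They use neighborhood smoothing and give error bounds, but no limit distribution, for average effects. In panels, Athey and Imbens (2025) study identification. Feng (2020) and Deaner, Hsiang and Zeleneev (2026) obtain normal limits under smoothness conditions, using many proxies or a long pre-treatment history. Abadie, Agarwal, Dwivedi and Shah (2024) do so with factor structures for both treatments and outcomes. To our knowledge, no earlier result gives root-$N$ inference on the ATE with unobserved confounders and unrestricted outcome regressions in this setting, or the rate \eqref{eq:headline}.

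The duality between the trace and operator norms is taken from Armstrong, Weidner and Zeleneev (2022), who use it to debias a constant slope under interactive fixed effects. See also Hirshberg and Wager (2021). With only a trace-norm bound, that argument leaves a bias bound of order $N^{-1/2}$. Our cycle correction goes below this order.

\medskip\noindent
{\bf 1.2. Relation to the Statistics Literature:}
Several tools are borrowed. The block predictor is that of bi-cross-validation (Owen and Perry, 2009). Correcting bias by higher-order $U$-statistics is due to Robins, Li, Tchetgen and van der Vaart (2008). Kong and Valiant (2017, 2018) and Th\'epaut and Verzelen (2024) estimate spectral functionals through unbiased moment statistics and polynomial approximation. Our lower bound uses moment matching (Cai and Low, 2011) in the form developed for unseen species by Valiant and Valiant (2011) and Wu and Yang (2019). Zeng, Balakrishnan, Han and Kennedy (2024) apply that technique to the ATE with observed discrete covariates. The main technical work here is to show that the block predictor leaves residuals for which cycles of logarithmic length have small variance, without incoherence, eigenvalue gaps or homoskedasticity.

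\section{The Dyadic Debiased Machine Learning with Unobserved Confounders}

For a square-integrable kernel $f(u,v)$, let $\sigma_1(f)\ge\sigma_2(f)\ge\cdots$ be the singular values of its integral operator. Write $\|f\|_{S_p}=(\sum_k\sigma_k(f)^p)^{1/p}$ and $\|f\|_{\op}=\|f\|_{S_\infty}=\sigma_1(f)$. The kernel is \emph{trace class} if $\|f\|_{S_1}<\infty$. The $S_2$ norm is the $L^2$ norm, with inner product $\langle\cdot,\cdot\rangle$. The node projection of $f$ is
\[
Hf(u)=\int f(u,v)\,dv+\int f(v,u)\,dv-2\iint f .
\]

\subsection{The Model}

\begin{assumption}[Sampling]\label{a:sampling}
We observe $W_{ij}=w(U_i,U_j,U_{\{i,j\}})$ for all distinct $i,j\in\{1,\dots,N\}$. The function $w$ is unknown and measurable. The variables $U_i$ and $U_{\{i,j\}}$ are unobserved, independent and uniform on $[0,1]$.
\end{assumption}

Every infinite, jointly exchangeable and dissociated array has such a representation (Kallenberg, 2005, Chapter 7), so this is the sampling scheme of Chiang et al.\ (2021). One uniform variable can encode attributes of any dimension, and singular values do not depend on the encoding. Conditioning on $(U_i,U_j)$ controls for every function of the two nodes' attributes. A model $P$ is a choice of $w$, and it may change with $N$.

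For bounded functions $A_{ij}$ and $B_{ij}$ of $W_{ij}$, define
\begin{gather*}
k_A(u,v)=\E[A_{12}\mid U_1=u,U_2=v],\qquad c_{AB}(u,v)=\Cov(A_{12},B_{12}\mid U_1=u,U_2=v),\\
\gamma(A,B)=\iint c_{AB}.
\end{gather*}
We will reduce each of our estimation problems to that of $\gamma(A,B)$.

\begin{example}[Dyadic Treatment Effects]\label{ex:ate}
Let $W_{ij}=(D_{ij},Y_{ij})$ with $D_{ij}\in\{0,1\}$. The propensity score is $\pi=k_D$, and the outcome regressions are $\mu_d(u,v)=\E[Y_{12}\mid D_{12}=d,U_1=u,U_2=v]$. The parameter is
\[
\beta=\iint(\mu_1-\mu_0).
\]
If $Y_{ij}=Y_{ij}(D_{ij})$ and the potential outcomes are independent of $D_{ij}$ given $(U_i,U_j)$, then $\beta=\E[Y_{12}(1)-Y_{12}(0)]$. \qed
\end{example}

\subsection{The Cross Fitting with Off-Diagonal Blocks}

Let $n=\lfloor N/6\rfloor$ and take disjoint folds $I_1,\dots,I_6$ of $n$ nodes each. In round $k\in\{1,\dots,6\}$, reading subscripts modulo 6, set
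\[
(I,J,I',J',I'',J'')=(I_k,I_{k+1},\dots,I_{k+5}).
\]
We call $I\times J$ the evaluation block. Define
\[
\tau=\sqrt{70\log n/n},\qquad \rho=18\tau,\qquad L=\lceil(\log n)/50\rceil,\qquad n_1=\lfloor n/(L+1)\rfloor .
\]
For a matrix $\bA$, let $\bA_\tau^+$ be the pseudo-inverse obtained after setting to zero the singular values that do not exceed $\tau$. Define $a_1,\dots,a_L$ through the rescaled Chebyshev polynomial
\begin{align}\label{eq:cheb}
C_L(x)=\frac{\sin\{(2L+1)\arcsin x\}}{2L+1}=x+\sum_{m=1}^La_mx^{2m+1}.
\end{align}

\begin{algorithm}[Estimation of $\gamma(A,B)$ for $|A|,|B|\le1$]\label{alg:gamma}
In each round $k$:
\begin{enumerate}
\item For $(i,j)\in I\times J$, compute the residual
\[
\tilde A_{ij}=A_{ij}-n^{-1}A_{iJ'}\,(A_{I'J'}/n)_\tau^+\,A_{I'j}.
\]
Compute $\tilde B_{ij}$ from $B$ in the same way.
\item Take disjoint subsets $I^{0},\dots,I^{L}$ of $I$ and $J^{0},\dots,J^{L}$ of $J$, each of size $n_1$. For $1\le m\le L$, let $T_m$ be the average of
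\begin{align}\label{eq:cycle}
\tilde A_{i_0j_m}\tilde B_{i_0j_0}\prod_{l=1}^m\tilde B_{i_lj_{l-1}}\tilde B_{i_lj_l}
\end{align}
over all $i_l\in I^l$ and $j_l\in J^l$, $0\le l\le m$.
\item Set $\hat\gamma_k=n^{-2}\sum_{I\times J}\tilde A_{ij}\tilde B_{ij}+\sum_{m=1}^La_m\rho^{-2m}T_m$.
\end{enumerate}
Report $\hat\gamma(A,B)=\frac16\sum_k\hat\gamma_k$.
\end{algorithm}

Each $T_m$ is a normalized trace of a product of $2m+2$ matrices, so the algorithm runs in polynomial time.

The ATE also needs a pilot propensity score, for which we use the last two folds. Let $\kappa$ be the overlap bound in Assumption \ref{a:overlap} below. Let $\sS$ be the map on $(n+1)\times(n+1)$ matrices that replaces each singular value $\sigma$ by $(\sigma-6\sqrt{n+1})_+$.

\begin{algorithm}[Estimation of the ATE]\label{alg:ate}
In each round $k$:
\begin{enumerate}
\item For $(i,j)\in(I\cup I')\times(J\cup J')$, form the treatment matrix on $(I''\cup\{i\})\times(J''\cup\{j\})$. Replace its $(i,j)$ entry by zero and apply $\sS$. Let $\hat\pi_{ij}$ be the $(i,j)$ entry of the result, truncated to $[\kappa,1-\kappa]$.
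\item For the same pairs, set
\[
\omega_{ij}=\frac{D_{ij}}{\hat\pi_{ij}}-\frac{1-D_{ij}}{1-\hat\pi_{ij}},\qquad
F_{ij}=\{2\omega_{ij}-(2D_{ij}-1)\omega_{ij}^2\}Y_{ij},\qquad B_{ij}=\kappa^2\omega_{ij}^2Y_{ij}.
\]
\item Run round $k$ of Algorithm \ref{alg:gamma} with $A=D$ and this $B$. Set $\hat\beta_k=n^{-2}\sum_{I\times J}F_{ij}+\kappa^{-2}\hat\gamma_k$.
\end{enumerate}
Report $\hat\beta=\frac16\sum_k\hat\beta_k$.
\end{algorithm}

Standard errors use a sample version of $H$. Let $\Psi_{ij}$ be an array on the six evaluation blocks, with overall mean $\bar\Psi$. For $i\in I_k$, put
\[
\hat H_i\Psi=\frac1n\sum_{j\in I_{k+1}}\Psi_{ij}+\frac1n\sum_{j\in I_{k-1}}\Psi_{ji}-2\bar\Psi .
\]

\section{Theory of the Dyadic Debiased Machine Learning}

The constants $p,q,M,\kappa,c_0$ are fixed, and $\lesssim$ hides factors that depend only on them. All stochastic orders and limits hold uniformly over the models that satisfy the stated conditions. We call $r_N$ the \emph{minimax rate} for a parameter $\theta$ over a class of models if some estimator has error $O_P(r_N)$ and, for some $c>0$,
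\begin{align}\label{eq:lb}
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_P\ P\big(|\check\theta-\theta|>c\,r_N\big)\ge\frac14,
\end{align}
where the infimum is over all estimators. For $1\le p\le q\le2$, let
\[
\alpha(p,q)=\frac{p+q-pq}{2p}.
\]
In particular, $\alpha(1,q)=1/2$, $\alpha(p,2)=1/p-1/2$, and $\alpha(p,q)\le\alpha(p,p)=1-p/2$.

\begin{theorem}[Expected Conditional Covariance]\label{thm:gamma}
Suppose that Assumption \ref{a:sampling} holds, $|A_{ij}|,|B_{ij}|\le1$, $\|k_A\|_{S_p}\le M$ and $\|k_B\|_{S_q}\le M$, where $1\le p\le q\le2$. Then
\[
\hat\gamma(A,B)-\gamma(A,B)=\frac1N\sum_{i=1}^NHc_{AB}(U_i)+O_P\big((N\log N)^{-\alpha(p,q)}\big).
\]
Moreover, with $\Psi_{ij}=\tilde A_{ij}\tilde B_{ij}$,
\[
\frac1{6n}\sum_i\{\hat H_i\Psi-Hc_{AB}(U_i)\}^2=O_P\big((\log N/N)^{1-p/2}\big).
\]
\end{theorem}

The condition on $k_B$ is vacuous when $q=2$ and $M\ge1$. One trace-class kernel therefore makes the remainder $o_P(N^{-1/2})$, whatever the other kernel is. The usual DML condition on a product of two $L^2$ errors is not needed.

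\begin{assumption}[Overlap and Spectral Decay]\label{a:overlap}
In Example \ref{ex:ate}, $|Y_{ij}|\le1$, $\kappa\le\pi\le1-\kappa$ and $\|\pi\|_{S_p}\le M$, where $0<\kappa\le1/4$, $1\le p\le2$ and $M\ge1$.
\end{assumption}

Let $\phi=H(\mu_1-\mu_0)$, $\sigma^2=\E[\phi(U_1)^2]$ and $b_N=\sum_k\min\{\sigma_k(\pi)^2,1/N\}$. Let $\hat\sigma^2=(6n)^{-1}\sum_i(\hat H_i\Psi)^2$, where $\Psi_{ij}=F_{ij}+\kappa^{-2}\tilde D_{ij}\tilde B_{ij}$.

\begin{theorem}[Estimation and Inference for the ATE]\label{thm:ate}
Under Assumptions \ref{a:sampling} and \ref{a:overlap},
\begin{align}\label{eq:ate}
\hat\beta-\beta=\frac1N\sum_{i=1}^N\phi(U_i)+O_P\big((N\log N)^{-(1/p-1/2)}+b_N\big).
\end{align}
Consequently:
\begin{enumerate}[(i)]
\item $\hat\beta-\beta=O_P\big(N^{-1/2}+(N\log N)^{-(1/p-1/2)}\big)$.
\item Suppose also that $p=1$, that $\sum_{k>r}\sigma_k(\pi)\le\epsilon_r$ for a fixed sequence $\epsilon_r\to0$, and that $\sigma\ge c_0>0$. Then $\hat\sigma-\sigma=o_P(1)$ and $\sqrt N(\hat\beta-\beta)/\hat\sigma\leadsto N(0,1)$.
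\end{enumerate}
\end{theorem}

The tail condition in (ii) holds at every fixed model with a trace-class propensity score. The estimator is then first-order equivalent to the infeasible sample average of the conditional effects $(\mu_1-\mu_0)(U_i,U_j)$. It does not use $p$ or $M$. The next theorem shows that its rate cannot be improved, including the logarithm.

\begin{theorem}[The Trace-Class Threshold]\label{thm:lower}
Over the models satisfying Assumptions \ref{a:sampling} and \ref{a:overlap}, the minimax rate for $\beta$ is \eqref{eq:headline}. The lower bound holds already for undirected data with binary outcomes. In particular, for $p\in[1,2]$, a uniformly root-$N$ consistent estimator exists if and only if $p=1$.
\end{theorem}

\section{Application to Dyadic Regression and Link Formation Models}

\subsection{The Models and Uniform Inference}

Consider parameters of the form $\theta=\gamma_1/\gamma_2$, where $\gamma_l=\gamma(A^l,B^l)$ for $l=1,2$.

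\begin{example}[Linear and Linear IV Models]\label{ex:linear}
Let $A^1=A^2=Z$, $B^1=Y$ and $B^2=D$. If
\[
Y_{ij}=D_{ij}\vartheta(U_i,U_j)+\eta(U_i,U_j)+\varepsilon_{ij},\qquad \E[\varepsilon_{ij}\mid Z_{ij},U_i,U_j]=0,
\]
then $\theta=\iint c_{ZD}\vartheta\big/\iint c_{ZD}$. Linear regression is the case $Z=D$. If in addition $D$ is binary, $\theta$ is the treatment effect averaged with weights $\pi(1-\pi)$. \qed
\end{example}

\begin{example}[Logit Dyadic Link Formation Models]\label{ex:logit}
Let $Y_{ij}$ indicate a link, let $D_{ij}$ be binary, and let $\Lambda$ be the logistic function. Suppose that
\[
P(Y_{ij}=1\mid D_{ij},U_i,U_j)=\Lambda\{D_{ij}\vartheta(U_i,U_j)+\eta(U_i,U_j)\}.
\]
Let $\pi_{dy}$ be the kernel of $1\{D=d,Y=y\}$, so that $\pi_{00}\pi_{11}=e^{\vartheta}\pi_{10}\pi_{01}$. Take
\[
A^1=(1-D)(1-Y),\quad B^1=DY,\quad A^2=D(1-Y),\quad B^2=(1-D)Y.
\]
Since $A^lB^l=0$, we have $\gamma_1=-\langle\pi_{00},\pi_{11}\rangle$ and $\gamma_2=-\langle\pi_{10},\pi_{01}\rangle$. Hence $\theta$ is the average of $e^\vartheta$ with weights $\pi_{10}\pi_{01}$. This is the odds ratio of Mantel and Haenszel (1959) with unobserved strata. If the slope is constant, then $\theta=e^\vartheta$. \qed
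\end{example}

\begin{assumption}[Identification and Spectral Decay]\label{a:ratio}
For $l=1,2$, $|A^l_{ij}|,|B^l_{ij}|\le1$, $\|k_{A^l}\|_{S_p}\le M$ and $\|k_{B^l}\|_{S_q}\le M$. In addition, $|\gamma_2|\ge c_0$. Here $1\le p\le q\le2$, $p<2$, $M\ge1$ and $0<c_0\le1/64$.
\end{assumption}

Let $\hat\theta=\hat\gamma(A^1,B^1)/\hat\gamma(A^2,B^2)$. Define
\[
\varphi=\frac{H(c_{A^1B^1}-\theta c_{A^2B^2})}{\gamma_2},\qquad
\Psi_{ij}=\frac{\tilde A^1_{ij}\tilde B^1_{ij}-\hat\theta\tilde A^2_{ij}\tilde B^2_{ij}}{\hat\gamma(A^2,B^2)},
\]
and let $\varsigma^2=\E[\varphi(U_1)^2]$ and $\hat\varsigma^2=(6n)^{-1}\sum_i(\hat H_i\Psi)^2$.

\begin{theorem}[Regression and Link Formation Coefficients]\label{thm:coef}
Suppose that Assumptions \ref{a:sampling} and \ref{a:ratio} hold.
\begin{enumerate}[(i)]
\item $\hat\theta-\theta=N^{-1}\sum_i\varphi(U_i)+O_P\big((N\log N)^{-\alpha(p,q)}\big)$.
\item Let $p=1$, and let $z$ be the $1-a/2$ standard normal quantile. The interval
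\[
\mathrm{CI}_a=\Big[\hat\theta\pm z\max\{\hat\varsigma,(\log N)^{-1/4}\}/\sqrt N\Big]
\]
satisfies $\liminf_N\inf_PP(\theta\in\mathrm{CI}_a)\ge1-a$. Its coverage tends to $1-a$ when $\varsigma$ is bounded away from zero.
\item The minimax rate for $\theta$ is $N^{-1/2}+(N\log N)^{-\alpha(p,q)}$ in Example \ref{ex:linear}, even when $Z=D$. The same holds in Example \ref{ex:logit} when $q=p$. In both cases $\vartheta$ is allowed to vary.
\end{enumerate}
\end{theorem}

Part (ii) needs neither a tail condition nor non-degeneracy. This matters because $\varsigma=0$ when the slope is constant.

\subsection{Lower-Level Sufficient Conditions}

Call a kernel \emph{$M$-factorable} if it equals $\langle\Phi_1(u),\Phi_2(v)\rangle$ for measurable maps into a separable Hilbert space with $\sup\|\Phi_1\|\cdot\sup\|\Phi_2\|\le M$. The next lemma collects consequences of classical facts.

\begin{lemma}\label{lem:lowlevel}
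\begin{enumerate}[(i)]
\item An $M$-factorable kernel has $S_1$ norm at most $M$.
\item Sums and pointwise products of factorable kernels are factorable, with the constants added and multiplied, respectively.
\item Let $x(\cdot)$ take values in a separable Hilbert space, and suppose that $\sup f_1+\sup f_2\le-\delta<0$. Then $\Lambda\{f_1(u)+f_2(v)-\|x(u)-x(v)\|\}$ is $(e^\delta-1)^{-1}$-factorable.
\end{enumerate}
\end{lemma}

Part (iii) is the latent-distance model of Hoff, Raftery and Handcock (2002) with degree heterogeneity. If treatments follow it, the $S_1$ bound on $\pi$ holds regardless of the dimension and distribution of the positions. By part (ii), the spectral condition for Example \ref{ex:logit} holds with $(p,q)=(1,2)$ and a suitable $M$ if $k_D$, $\Lambda(\eta)$ and $\Lambda(\vartheta+\eta)$ all have this form.

\section{Summary and Discussions}

Under overlap and with bounded outcomes, dyadic data allow one to control for unobserved node attributes of any dimension. Among Schatten balls for the propensity score, the trace class is the exact limit of root-$N$ estimation of the ATE, and \eqref{eq:headline} gives the exact rate beyond that limit.

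Three questions remain. We do not know whether the term $b_N$ in \eqref{eq:ate} can be removed, which would make the normal approximation for the ATE uniform over a trace-norm ball. We have not treated sparse networks, where overlap fails. Nor have we treated observed controls that vary given both nodes, which would require combining our correction with the first-stage learners of dyadic DML.

\appendix
\section*{Appendix}

Throughout, $n$ is large enough that $\tau\le1$ and $1/n_1\le\rho^2$.

\section{Useful Lemmas}

The first lemma follows from Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to the symmetric dilation.

\begin{lemma}\label{lem:noise}
Let $\mathbf E$ be an $n\times n$ matrix with independent centered entries, bounded by $2$ and with variances at most $1$. Then $P(\|\mathbf E\|_{\op}>3\sqrt n)\le Ce^{-cn}$ for universal constants $C,c>0$.
\end{lemma}

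The second is a standard consequence of the matrix Bernstein inequality.

\begin{lemma}\label{lem:cov}
Let $z,z_1,\dots,z_n$ be i.i.d.\ in a separable Hilbert space, with $\|z\|^2\le2$. For large $n$, with probability at least $1-1/n$,
\[
\E\langle z,f\rangle^2\le\frac2n\sum_{l=1}^n\langle z_l,f\rangle^2+\tau^2\|f\|^2\qquad\text{for all }f.
\]
\end{lemma}

\begin{proof}
By monotone limits over subspaces, it suffices to treat finite dimensions. We use Theorem 7.7.1 of Tropp (2015). It states that for independent centered symmetric matrices $X_l\preceq\mathrm{Id}$ with $\sum_l\E X_l^2\preceq V$, and for $s\ge\|V\|_{\op}^{1/2}+1/3$,
\[
P\Big(\lambda_{\max}\Big(\sum_lX_l\Big)\ge s\Big)\le4\frac{\operatorname{tr}V}{\|V\|_{\op}}\exp\Big(-\frac{s^2/2}{\|V\|_{\op}+s/3}\Big).
\]
Let $\Sigma=\E[zz']$ and $X_l=(\Sigma+\tau^2)^{-1/2}(\Sigma-z_lz_l')(\Sigma+\tau^2)^{-1/2}$. We may take $V=2n\tau^{-2}\{\Sigma(\Sigma+\tau^2)^{-1}+ee'\}$ for any unit vector $e$. With $s=n/2$, the bound is at most $4(1+2\tau^{-2})e^{-n\tau^2/35}\le1/n$. Outside that event, $\Sigma-n^{-1}\sum_lz_lz_l'\preceq(\Sigma+\tau^2)/2$, which is the claim.
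\end{proof}

\section{Lemmas for Dyadic Asymptotic Theory}

In any one round, the row folds are disjoint from the column folds. Lemmas \ref{lem:resid}--\ref{lem:block} are therefore stated for a rectangular array
\begin{align}\label{eq:rect}
(A_{ij},B_{ij})=w(u_i,v_j,e_{ij})\in[-1,1]^2,\qquad i\in I\cup I',\quad j\in J\cup J'.
\end{align}
The three families $(u_i)$, $(v_j)$ and $(e_{ij})$ are independent, and each is i.i.d.\ on a standard Borel space. Let $g$ and $h$ be the conditional means of $A_{ij}$ and $B_{ij}$ given $(u_i,v_j)$, and let $c$ be their conditional covariance. We assume $\|g\|_{S_p}\le M$ and $\|h\|_{S_q}\le M$, with $1\le p\le q\le2$.

Let $\cF$ be generated by $(u_l,v_m,e_{lm})$ for $l\in I'$ and $m\in J'$. For $i\in I$ and $j\in J$, define the enlarged node variables
\[
\xi_i=(u_i,(e_{im})_{m\in J'}),\qquad \zeta_j=(v_j,(e_{lj})_{l\in I'}).
\]
These variables and the $e_{ij}$ on $I\times J$ are mutually independent and independent of $\cF$. Given $\cF$, we can write $A_{iJ'}'/\sqrt n=x(\xi_i)$ and $A_{I'j}/\sqrt n=y(\zeta_j)$, where $\|x\|,\|y\|\le1$. With $\bA=A_{I'J'}/n$, define
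\[
R_A(\xi,\zeta)=g(u,v)-x(\xi)'\bA_\tau^+y(\zeta),
\]
and define $R_B$ likewise. Then $\tilde A_{ij}=\{A_{ij}-g(u_i,v_j)\}+R_A(\xi_i,\zeta_j)$, and similarly for $\tilde B_{ij}$. Integrals and norms of these kernels are taken over $(\xi,\zeta)$ with $\cF$ fixed.

\begin{lemma}[Residual Kernels]\label{lem:resid}
There is an event $\mathcal E\in\cF$ of probability $1-o(1)$ on which each $R\in\{R_A,R_B\}$ satisfies
\begin{align}\label{eq:resid}
\|R\|_{\op}\le\rho,\quad \sup_\xi\|R(\xi,\cdot)\|_{L^2}\le5,\quad\sup_\zeta\|R(\cdot,\zeta)\|_{L^2}\le5,\quad \sup|R|\le36/\rho.
\end{align}
Moreover, $\|R_A\|_{S_p}=O_P(1)$, $\|R_B\|_{S_q}=O_P(1)$ and $\|R_A\|_{S_2}^2=O_P(\tau^{2-p})$.
\end{lemma}

\begin{proof}
We treat $R_A$, since the argument for $R_B$ is identical. Define operators $\cX:\R^{J'}\to L^2(\xi)$ and $\cY:\R^{I'}\to L^2(\zeta)$ by $\cX b=x(\cdot)'b$ and $\cY d=y(\cdot)'d$. Then $R_A=g-\cX\bA_\tau^+\cY^*$.

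\medskip\noindent\textbf{Step 1.}
Let $\cX_0,\cY_0,\bA_0$ be obtained by replacing each entry of $A$ by the corresponding value of $g$. The coordinates of the noise in $x$ are uncorrelated and have variance at most $1/n$, and the same is true of $y$. Hence $\|\cX-\cX_0\|_{\op}$ and $\|\cY-\cY_0\|_{\op}$ are at most $n^{-1/2}$. By Lemma \ref{lem:noise}, $\|\bA-\bA_0\|_{\op}\le3n^{-1/2}\le\tau/2$ with probability $1-o(1)$.

Conditionally on $(v_m)_{m\in J'}$, apply Lemma \ref{lem:cov} to
\[
z_l=\big(n^{-1/2}(g(u_l,v_m))_{m\in J'},\ g(u_l,\cdot)\big)\in\R^{J'}\oplus L^2(\zeta),\qquad l\in I'.
\]
This gives $\|\cX_0b+gf\|^2\le2\|\bA_0b+\cY_0^*f\|^2+\tau^2(\|b\|^2+\|f\|^2)$. Conditionally on $(u_l)_{l\in I'}$, apply it to the vectors $n^{-1/2}(g(u_l,v_m))_{l\in I'}$, $m\in J'$. This gives $\|\cY_0d\|^2\le2\|\bA_0'd\|^2+\tau^2\|d\|^2$. Since $6n^{-1/2}\le\tau$, restoring the noise yields, with probability $1-o(1)$ and for all $b,d,f$,
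\begin{align}
\|\cX b+gf\|&\le2\|\bA b+\cY^*f\|+2\tau(\|b\|+\|f\|),\label{eq:rows}\\
\|\cY d\|&\le2\|\bA'd\|+2\tau\|d\|.\label{eq:cols}
\end{align}
Let $\mathcal E$ be the intersection of the events used in this step for $A$ and for $B$.

\medskip\noindent\textbf{Step 2.}
We have $\|\bA_\tau^+\|_{\op}\le1/\tau$, and both $\bA\bA_\tau^+$ and $\bA_\tau^+\bA$ are orthogonal projections. Thus \eqref{eq:rows} with $f=0$ and \eqref{eq:cols} give
\[
\|\cX\bA_\tau^+\|_{\op}\le4,\qquad\|\bA_\tau^+\cY^*\|_{\op}\le4,\qquad\|(\mathrm{Id}-\bA\bA_\tau^+)\cY^*\|_{\op}\le4\tau .
\]
The first two inequalities imply the two $L^2$ bounds in \eqref{eq:resid}. Also, $|R_A|\le1+1/\tau\le36/\rho$. For a unit vector $f$, insert $b=-\bA_\tau^+\cY^*f$ in \eqref{eq:rows} to obtain
\[
\|R_Af\|\le2\cdot4\tau+2\tau(4+1)=\rho.
\]

\medskip\noindent\textbf{Step 3.}
Let $\hat r$ be the rank of $\bA_\tau^+$. Write $g=g_1+g_2$, where $g_1$ retains the $r_0$ singular values that exceed $\tau$. Split $\bA_0=G_1+G_2$ accordingly, so that $G_1$ has rank at most $r_0$. On $\mathcal E$,
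\[
\hat r\le\#\{k:\sigma_k(\bA_0)>\tau/2\}\le r_0+4\|G_2\|_{S_2}^2/\tau^2.
\]
The right side has expectation at most $4\tau^{-2}\sum_k\min\{\sigma_k(g)^2,\tau^2\}\le4M^p\tau^{-p}$. By Weyl's inequality, $\sigma_{\hat r+k}(R_A)\le\sigma_k(g)$. Therefore $\|R_A\|_{S_p}^p\le\hat r\rho^p+M^p=O_P(1)$. Finally, $\|R_A\|_{S_2}^2\le\rho^{2-p}\|R_A\|_{S_p}^p$.
\end{proof}

\begin{lemma}[Cycle Statistics]\label{lem:cycle}
On $\mathcal E$, for $1\le m\le L$,
\[
\E[T_m\mid\cF]=\langle R_A,(R_BR_B^*)^mR_B\rangle,\qquad
\Var(T_m\mid\cF)\le3\cdot51^{2m+2}\rho^{4m+2}\big(\|R_A\|_{S_2}^2+\rho^2\big).
\]
\end{lemma}

\begin{proof}
We condition on $\cF$ throughout. The product \eqref{eq:cycle} runs around a cycle of $\ell=2m+2$ distinct dyads, one of which is an $A$-edge. Its factors are independent given the enlarged node variables. This gives the mean.

Consider two index tuples that agree exactly on a set $\mathcal V$ of $s$ of the $\ell$ vertex positions. Such pairs form a fraction at most $n_1^{-s}\le\rho^{2s}$ of all pairs. If $s=0$, the two cycle products are independent. Otherwise, their covariance is at most the expectation $v(\mathcal V)$ of their product, because they have the same mean. We claim that
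\begin{align}\label{eq:claim}
v(\mathcal V)\le3\cdot50^s\rho^{2(\ell-s-1)}\big(\|R_A\|_{S_2}^2+\rho^2\big).
\end{align}
Multiplying by $\rho^{2s}$ and summing over $\mathcal V$ then proves the lemma.

\medskip\noindent\textbf{Step 1.}
Integrating out the interior vertices of an arc of $d$ edges gives a kernel $K$. It is a product of $d$ operators among $R_A$, $R_B$ and their adjoints. By \eqref{eq:resid},
\begin{align}\label{eq:arc}
\sup_a\int K(a,b)^2\,db\ \vee\ \sup_b\int K(a,b)^2\,da\le25\rho^{2(d-1)},\qquad \sup K^2\le36^2\rho^{2(d-2)}.
\end{align}
For $d\ge2$, the second bound uses the $L^2$ bounds on the two end edges and the operator bound on the others. If the arc contains the $A$-edge, then also
\begin{align}\label{eq:arcA}
\iint K^2\le\|R_A\|_{S_2}^2\rho^{2(d-1)}.
\end{align}

\medskip\noindent\textbf{Step 2.}
Let $s=1$. Then $v(\mathcal V)=\int K(a,a)^2da$, where $K$ is the kernel of the whole cycle opened at the shared vertex. At least one edge at that vertex is a $B$-edge. Let $K_1$ be the kernel of the other $\ell-1$ edges. The Cauchy--Schwarz inequality gives $K(a,a)^2\le25\int K_1(a,b)^2db$. Now \eqref{eq:arcA} yields \eqref{eq:claim}.

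\medskip\noindent\textbf{Step 3.}
Let $s\ge2$. The shared vertices cut the cycle into $s$ arcs, and $v(\mathcal V)$ is the integral over these vertices of a product of arc weights. An arc with two or more edges has weight $K^2$. An arc with one edge is a dyad common to both tuples, and its weight is a conditional second moment, at most $K^2+1$. Expanding gives at most $2^s$ terms, in which each weight is either $K^2$ or, for a single edge, the constant $1$.

Suppose first that some weight is $1$, and delete that arc. The remaining $s-1$ arcs form a path with $\ell-1$ edges. Integrate out its end vertices one at a time using the first bound in \eqref{eq:arc}, which the weight $1$ also satisfies. The term is at most $25^{s-1}\rho^{2(\ell-s)}$.

Suppose next that every weight is $K^2$. Bound one arc that does not contain the $A$-edge by its supremum. In the remaining path, integrate out end vertices until only the arc with the $A$-edge is left, and apply \eqref{eq:arcA}. The term is at most $36^2\,25^{s-2}\|R_A\|_{S_2}^2\rho^{2(\ell-s-1)}$. Since $36^2\le3\cdot25^2$, the two cases give \eqref{eq:claim}.
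\end{proof}

\begin{lemma}[One Round]\label{lem:block}
Uniformly over the arrays \eqref{eq:rect},
\begin{align}
\hat\gamma_k-\frac1{n^2}\sum_{I\times J}c(u_i,v_j)&=O_P\big((n\log n)^{-\alpha(p,q)}\big),\label{eq:block1}\\
\frac1n\sum_{i\in I}\Big\{\frac1n\sum_{j\in J}\tilde A_{ij}\tilde B_{ij}-\int c(u_i,v)\,dv\Big\}^2&=O_P(\tau^{2-p}).\label{eq:block2}
\end{align}
The analogue of \eqref{eq:block2} for columns also holds.
\end{lemma}

\begin{proof}
We work on $\mathcal E$ and condition on $\cF$.

\medskip\noindent\textbf{Step 1.}
Given the enlarged node variables, the terms $\tilde A_{ij}\tilde B_{ij}-c-R_AR_B$ are independent and centered. They are bounded by a multiple of $1+|R_A|+|R_B|$, so their average is $O_P(1/n)$. By \eqref{eq:resid}, the average of the pointwise products $R_AR_B$ has mean $\langle R_A,R_B\rangle$ and variance at most
\[
\frac{50}{n}\|R_A\|_{S_2}^2+\frac{36^2}{n^2\rho^2}\|R_A\|_{S_2}^2\lesssim\frac{\|R_A\|_{S_2}^2}{n}.
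\]

The absolute coefficients of the Chebyshev polynomial of degree $2L+1$ sum to at most $(1+\sqrt2)^{2L+1}$. Also, $51(1+\sqrt2)^2\le300$ and $300^L\lesssim n^{1/8}$. By Lemma \ref{lem:cycle}, the standard deviation of $\sum_ma_m\rho^{-2m}T_m$ is therefore $\lesssim n^{1/8}\rho(\|R_A\|_{S_2}+\rho)$. Combining these bounds with Lemma \ref{lem:resid},
\begin{align}\label{eq:decomp}
\hat\gamma_k-\frac1{n^2}\sum_{I\times J}c(u_i,v_j)=\langle R_A,Q\rangle+O_P(n^{1/8}\tau^{2-p/2}),
\end{align}
where $Q=R_B+\sum_ma_m\rho^{-2m}(R_BR_B^*)^mR_B$. Up to logarithms, the last term is $n^{-(7/8-p/4)}$. It is negligible in \eqref{eq:block1}, because $7/8-p/4>1-p/2\ge\alpha(p,q)$ for $p\ge1$.

\medskip\noindent\textbf{Step 2.}
The singular values of $Q$ are $\rho|C_L(\sigma_k(R_B)/\rho)|$. By \eqref{eq:cheb}, $|C_L(x)|\le\min\{|x|,(2L+1)^{-1}\}$ on $[-1,1]$. Since $\|R_B\|_{\op}\le\rho$, these singular values are at most $\min\{\sigma_k(R_B),\delta\}$, where
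\[
\delta=\rho/(2L+1)\lesssim(n\log n)^{-1/2}.
\]
Let $p'\in[2,\infty]$ be conjugate to $p$. H\"older's inequality for Schatten norms gives
\[
|\langle R_A,Q\rangle|\le\|R_A\|_{S_p}\|Q\|_{S_{p'}}\le\|R_A\|_{S_p}\|R_B\|_{S_q}^{q/p'}\delta^{1-q/p'}.
\]
As $1-q/p'=2\alpha(p,q)$, this and \eqref{eq:decomp} prove \eqref{eq:block1}.

\medskip\noindent\textbf{Step 3.}
Given $\xi_i$, the products $\tilde A_{ij}\tilde B_{ij}$, $j\in J$, are i.i.d.\ with mean $\int c(u_i,v)dv+\int R_A(\xi_i,\zeta)R_B(\xi_i,\zeta)d\zeta$. The second integral has mean square at most $25\|R_A\|_{S_2}^2$. The sampling variance has expectation $\lesssim(1+\rho^{-2}\|R_A\|_{S_2}^2)/n$. The left side of \eqref{eq:block2} thus has conditional expectation $\lesssim\|R_A\|_{S_2}^2+1/n=O_P(\tau^{2-p})$. Columns are handled symmetrically.
\end{proof}

The last lemma combines the usual analysis of singular value thresholding (Koltchinskii, Lounici and Tsybakov, 2011) with a covariance identity for binary data (Efron, 2004).

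\begin{lemma}[Pilot Propensity Score]\label{lem:pilot}
Under Assumptions \ref{a:sampling} and \ref{a:overlap}, $\E\{\hat\pi_{ij}-\pi(U_i,U_j)\}^2\lesssim b_N$.
\end{lemma}

\begin{proof}
Let $m=n+1$ and $\lambda=6\sqrt m$. Let $\bD$ be the treatment matrix on $(I''\cup\{i\})\times(J''\cup\{j\})$, let $\Pi$ be its mean given the node variables, and let $\mathbf E=\bD-\Pi$. Let $\Pi_r$ retain the $r$ singular values of $\Pi$ that exceed $\lambda/2$.

\medskip\noindent\textbf{Step 1.}
Put $b=\sum_k\min\{\sigma_k(\Pi)^2,m\}$. This is the minimum of $m\operatorname{rank}(G)+\|\Pi-G\|_{S_2}^2$ over matrices $G$. Choose $G$ by evaluating at the sampled nodes the part of $\pi$ with singular values above $m^{-1/2}$. This shows $\E b\lesssim m^2b_N$.

If $\|\mathbf E\|_{\op}\le\lambda/2$, then $\sS(\bD)-\Pi_r$ has rank at most $2r$ and operator norm at most $2\lambda$. Hence
\[
\|\sS(\bD)-\Pi\|_{S_2}^2+|\langle\mathbf E,\sS(\bD)-\Pi_r\rangle|\lesssim r\lambda^2+\|\Pi-\Pi_r\|_{S_2}^2\lesssim b.
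\]
The left side is always $\lesssim m^2$, and the exceptional event has exponentially small probability by Lemma \ref{lem:noise}. Since $b_N\gtrsim1/N$ and $\E\langle\mathbf E,\Pi_r\rangle=0$, we obtain
\begin{align}\label{eq:insample}
\E\|\sS(\bD)-\Pi\|_{S_2}^2\lesssim m^2b_N,\qquad \E\langle\mathbf E,\sS(\bD)\rangle\lesssim m^2b_N.
\end{align}

\medskip\noindent\textbf{Step 2.}
For a cell $a$, let $\bD^{a,d}$ be $\bD$ with that cell set to $d$, and put $\Delta_a=\sS(\bD^{a,1})_a-\sS(\bD^{a,0})_a$. The map $\sS$ is the proximal map of $\lambda\|\cdot\|_{S_1}$, so it is monotone and $1$-Lipschitz. Hence $0\le\Delta_a\le1$. We have $\sS(\bD)_a=\sS(\bD^{a,0})_a+\bD_a\Delta_a$, and $\bD_a$ is independent of the other cells given the node variables. Therefore
\[
\E\langle\mathbf E,\sS(\bD)\rangle=\sum_a\E[\Pi_a(1-\Pi_a)\Delta_a]\ge\kappa(1-\kappa)\sum_a\E\Delta_a^2 .
\]
With \eqref{eq:insample}, this gives $\sum_a\E\{\sS(\bD^{a,0})_a-\Pi_a\}^2\lesssim m^2b_N$. The $m^2$ summands are equal by exchangeability of rows and of columns. Truncation to $[\kappa,1-\kappa]$ can only reduce the error.
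\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:gamma}}
\begin{proof}
Each fold serves once as $I$ and once as $J$. For a bounded kernel $f$, the Hoeffding decomposition on each block thus gives
\begin{align}\label{eq:hajek}
\frac1{6n^2}\sum_{k=1}^6\sum_{I_k\times I_{k+1}}f(U_i,U_j)=\iint f+\frac1N\sum_{i=1}^NHf(U_i)+O_P(1/N).
\end{align}
The at most five unused nodes are absorbed in the remainder. Apply Lemma \ref{lem:block} in each round with $(u_i,v_j,e_{ij})=(U_i,U_j,U_{\{i,j\}})$. The first claim follows from \eqref{eq:block1} and \eqref{eq:hajek}. Averaging over rows in \eqref{eq:block2} shows that $\{\bar\Psi-\gamma(A,B)\}^2=O_P(\tau^{2-p})$. The second claim follows from this, \eqref{eq:block2} and its column analogue.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ate}}
\begin{proof}
\textbf{Step 1.}
Fix a round, and condition on $(U_l,U_m,U_{\{l,m\}})$ for $l\in I''$ and $m\in J''$. Set
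\[
u_i=(U_i,(U_{\{i,m\}})_{m\in J''}),\qquad v_j=(U_j,(U_{\{l,j\}})_{l\in I''}),\qquad e_{ij}=U_{\{i,j\}}.
\]
Then $\hat\pi_{ij}$ is a fixed function of $(u_i,v_j)$, so $(D_{ij},B_{ij})$ has the form \eqref{eq:rect}. The kernel $g$ is $\pi$, whose nonzero singular values are unchanged by enlarging the node variables. Also, $\|h\|_{S_2}\le1$. Lemma \ref{lem:block} applies with $q=2$. Its conclusions are uniform, so they also hold unconditionally.

\medskip\noindent\textbf{Step 2.}
Given $(u_i,v_j)$, direct calculation gives
\begin{align*}
\E[F_{ij}\mid u_i,v_j]&=\pi\mu_1\Big\{\frac2{\hat\pi}-\frac1{\hat\pi^2}\Big\}-(1-\pi)\mu_0\Big\{\frac2{1-\hat\pi}-\frac1{(1-\hat\pi)^2}\Big\},\\
\kappa^{-2}c&=\pi(1-\pi)\Big\{\frac{\mu_1}{\hat\pi^2}-\frac{\mu_0}{(1-\hat\pi)^2}\Big\}.
\end{align*}
Their sum is
\begin{align}\label{eq:second}
\mu_1-\mu_0-(\hat\pi-\pi)^2\Big\{\frac{\mu_1}{\hat\pi^2}-\frac{\mu_0}{(1-\hat\pi)^2}\Big\}.
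\end{align}
The block average of $F_{ij}-\E[F_{ij}\mid u_i,v_j]$ is $O_P(1/n)$. The block average of the last term in \eqref{eq:second} is $O_P(b_N)$ by Lemma \ref{lem:pilot}. Now \eqref{eq:block1} and \eqref{eq:hajek} prove \eqref{eq:ate}.

\medskip\noindent\textbf{Step 3.}
We have $b_N\le M^pN^{-(1-p/2)}$. This is $O(N^{-1/2})$ for $p=1$ and $O(1)$ for $p=2$. For $1<p<2$, it is $o((N\log N)^{-(1/p-1/2)})$ because $1-p/2>1/p-1/2$. This proves (i).

Under (ii), $\sqrt Nb_N\le r/\sqrt N+\epsilon_r$ for every $r$, so the remainder in \eqref{eq:ate} is $o_P(N^{-1/2})$. The central limit theorem applies because $\phi$ is bounded and $\sigma\ge c_0$. The row and column averages of $F$ differ from their conditional means by $O(1/n)$ in mean square. Together with \eqref{eq:block2}, \eqref{eq:second} and Lemma \ref{lem:pilot}, this gives
\[
\frac1{6n}\sum_i\{\hat H_i\Psi-\phi(U_i)\}^2=O_P(\tau+b_N).
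\]
Hence $\hat\sigma-\sigma=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
\begin{proof}
The upper bound is Theorem \ref{thm:ate}(i). It remains to prove \eqref{eq:lb} for each of the two terms of the rate. We carry out the construction for any $q\in[p,2]$ for later use. The present theorem needs $q=2$. All arrays below are undirected, and we write $\bar d=2d-1$ and $\bar y=2y-1$ for $d,y\in\{0,1\}$.

\medskip\noindent\textbf{Step 1.} (The term $N^{-1/2}$.)
Mark each node independently with probability $\nu$, and let $\chi_{ij}$ indicate that both $i$ and $j$ are marked. Give $(D_{ij},Y_{ij})=(d,y)$ probability $(1+\chi_{ij}\bar d\bar y/2)/4$. Then $\pi=k_Y=1/2$ and $\beta=\nu^2/2$. For $\nu=1/2$ and $\nu=1/2+N^{-1/2}/4$, Pinsker's inequality bounds the total variation distance by $1/2$, even if the marks are observed. The two-point argument gives \eqref{eq:lb} with $r_N=N^{-1/2}$.

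\medskip\noindent\textbf{Step 2.} (Moment matching.)
Let $K=\lceil\log N\rceil$, $t=1/(200NK)$ and $\epsilon=t^{1-q/2}/12$. Let $x_0,\dots,x_K$ be the extreme points of the degree-$K$ Chebyshev polynomial of the interval $[t,K^2t]$. Let $\ell_0,\dots,\ell_K$ be the Lagrange weights that extrapolate from these points to zero. Then
\begin{align}\label{eq:moments}
\sum_i\ell_i=1,\qquad\sum_i\ell_ix_i^r=0\quad(1\le r\le K),\qquad\sum_i|\ell_i|\le9.
\end{align}
For the last bound, note that the weights alternate in sign. Their absolute sum is therefore the absolute value of the Chebyshev polynomial at zero, which is at most $\{(K+1)/(K-1)\}^K\le9$. Let $\ell_i^\pm$ be the positive and negative parts, and put $m_\pm=\sum_i\ell_i^\pm$. Then $m_+-m_-=1$ and $m_\pm\le5$.

\medskip\noindent\textbf{Step 3.} (Two priors.)
Under prior $\pm$, create independently for each $i$ a Poisson$(\epsilon\ell_i^\pm/x_i)$ number of \emph{rare types} of weight $x_i$. Denote the weights of all rare types by $w_1,w_2,\dots$ and their sum by $\bar w$. Add \emph{plain} nodes with weight $1/2-\epsilon m_\pm$ and \emph{partner} nodes with weight $1/2$. Nodes are sampled in proportion to these weights, whose total is $\Omega=1+\bar w-\epsilon m_\pm$. Each partner node carries an independent fair sign for every rare type.

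For a pair consisting of a rare-type node and a partner, let $s$ be the partner's sign for that type. For all other pairs let $s=0$. Draw $(D,Y)$ from
\[
Q_s(d,y)=\tfrac14\big(1+sa\bar d+sb\bar y+ab\,\bar d\bar y\big),\qquad a=\tfrac12t^{(q-p)/(2p)},\quad b=\tfrac12.
\]
Then $Q_0=(Q_1+Q_{-1})/2$. The variables $D$ and $Y$ are independent under $Q_{\pm1}$, while the treatment effect under $Q_0$ is $ab$. With $\psi=P(s\ne0)=\bar w/\Omega^2$,
\[
\pi=(1+as)/2,\qquad k_Y=(1+bs)/2,\qquad\beta=ab(1-\psi).
\]

The variable $\bar w$ has mean $\epsilon m_\pm$ and variance at most $5\epsilon K^2t=o(\epsilon^2)$. Hence $\Omega=1+o_P(\epsilon)$ and $\psi=\epsilon m_\pm+o_P(\epsilon)$. Under the two priors, $\beta$ therefore concentrates around two points at distance
\[
ab\epsilon=t^{\alpha(p,q)}/48\asymp(N\log N)^{-\alpha(p,q)}.
\]

The type indicators and the sign functions are mutually orthogonal. So the kernel $s$ has singular values $\sqrt{w_k/2}/\Omega$, each twice. Since $w_k\ge t$, with prior probability $1-o(1)$,
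\[
\|s\|_{S_r}^r\le2t^{r/2-1}\bar w\le12\epsilon t^{r/2-1}=t^{(r-q)/2}\qquad\text{for all }r\in[1,2].
\]
On that event $\|\pi\|_{S_p}\le1$ and $\|k_Y\|_{S_q}\le1$. Also $1/4\le\pi\le3/4$, so the model belongs to the class.

\medskip\noindent\textbf{Step 4.} (The priors cannot be told apart.)
Sample a Poisson$(2N\Omega)$ number of nodes in random order. With probability $1-o(1)$ there are at least $N$ of them, and the first $N$ give the actual experiment. It thus suffices to compare the Poisson samples.

If a rare type is sampled only once, each partner's sign for it is used in only one dyad. Since $Q_0=(Q_1+Q_{-1})/2$, that node behaves exactly as a plain node. Consequently, the conditional law of the data given the following counts is the same under both priors:
\begin{enumerate}[(a)]
\item the number of partner nodes;
\item for each $j\ge2$, the number of rare types sampled exactly $j$ times;
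\item the number of plain nodes plus the number of rare types sampled once.
\end{enumerate}
By Poisson thinning, these counts are independent Poisson variables. The mean in (a) is $N$. The means in (b) are
\[
\lambda_j^\pm=\sum_i\frac{\epsilon\ell_i^\pm}{x_i}e^{-2Nx_i}\frac{(2Nx_i)^j}{j!}.
\]
Because $\sum_{j\ge1}j\lambda_j^\pm=2N\epsilon m_\pm$, the mean in (c) is $N-\sum_{j\ge2}j\lambda_j^\pm$. The total variation distance between the two mixtures is hence at most $\sum_{j\ge2}(j+1)|\lambda_j^+-\lambda_j^-|$.

Expand $e^{-y}y^j/j!=\sum_{r\ge j}(-1)^{r-j}\binom rjy^r/r!$. By \eqref{eq:moments}, the terms with $2\le r\le K+1$ cancel in $\lambda_j^+-\lambda_j^-$. Using $2Nx_i\le K/100$, $x_i\ge t$ and $\sum_j(j+1)\binom rj\le4^r$, we bound the distance by
\[
\frac9t\sum_{r>K}\frac{(K/25)^r}{r!}\le\frac9t\sum_{r>K}(e/25)^r\lesssim NKe^{-2K}\to0.
\]

Any estimator defines a test, which selects the prior whose center for $\beta$ is closer to the estimate. The two error probabilities of this test sum to at least $1-o(1)$. By Step 3, under some model in the class the estimator errs by more than $ab\epsilon/3$ with probability at least $1/2-o(1)$.
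\end{proof}

\subsection{Proof of Theorem \ref{thm:coef}}
\begin{proof}
\textbf{Step 1.}
Since $p<2$, we have $\alpha(p,q)>0$, and both covariance estimators are consistent by Theorem \ref{thm:gamma}. As $|\gamma_2|\ge c_0$, linearizing the ratio proves (i).

\medskip\noindent\textbf{Step 2.}
For $p=1$, part (i) reads
\[
\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_i\varphi(U_i)+O_P((\log N)^{-1/2}).
\]
The function $\varphi$ is bounded, so the second claim of Theorem \ref{thm:gamma} gives $\hat\varsigma-\varsigma=O_P((\log N/N)^{1/4})$. Take any sequence of models, and pass to a subsequence along which $\varsigma(\log N)^{1/4}$ converges in $[0,\infty]$. If the limit is zero, coverage tends to one by Chebyshev's inequality. Otherwise $\hat\varsigma/\varsigma\to1$ in probability, and Lyapunov's theorem gives $\sqrt N(\hat\theta-\theta)/\hat\varsigma\leadsto N(0,1)$. Coverage is then at least $1-a$ in the limit, and it tends to $1-a$ if $\varsigma$ stays away from zero. This proves (ii).

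\medskip\noindent\textbf{Step 3.}
For (iii), use the models of Appendix \ref{sec:lower}. In Example \ref{ex:linear} with $Z=D$, the two constructions give
\[
\theta=\frac{\nu^2}2\qquad\text{and}\qquad\theta=\frac{ab(1-\psi)}{1-a^2\psi},
\]
with $\gamma_2\ge3/16$. The second expression has derivative in $\psi$ of absolute value at least $3ab/4$, so the separation is again of order $ab\epsilon$.

In Example \ref{ex:logit} with $q=p$, we have $a=b=1/2$, and the two constructions give
\[
\theta=\frac{4+5\nu^2}{4-3\nu^2}\qquad\text{and}\qquad\theta=\frac{25-16\psi}9,
\]
with $|\gamma_2|\ge1/64$. Each $\pi_{dy}$ is a constant of size at most $5/16$ plus a multiple of $\chi$ or $s$ with coefficient at most $1/4$ in absolute value. So $\|\pi_{dy}\|_{S_p}\le1$ in the first construction, and with prior probability $1-o(1)$ in the second. The separations are of order $N^{-1/2}$ and $\epsilon\asymp t^{\alpha(p,p)}$. The testing arguments of Appendix \ref{sec:lower} now give \eqref{eq:lb} in both examples, and (i) gives the matching upper bounds.
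\end{proof}

\subsection{Proof of Lemma \ref{lem:lowlevel}}
\begin{proof}
A factorable kernel is a product of two Hilbert--Schmidt operators with norms at most $\sup\|\Phi_1\|$ and $\sup\|\Phi_2\|$. This proves (i). For (ii), use tensor products of the feature maps for products. For sums, including countable ones, rescale each pair of maps to have equal suprema and take direct sums.

For (iii), write $\Lambda(y)=\sum_{k\ge1}(-1)^{k+1}e^{ky}$ for $y<0$. The kernel $e^{-k\|x-x'\|}$ is positive definite on Hilbert space (Schoenberg, 1938) and has unit diagonal, so it is $1$-factorable. The $k$th term of the series is thus $e^{-k\delta}$-factorable. Summing over $k$ completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Abadie, A., A. Agarwal, R. Dwivedi and A. Shah (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

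Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Athey, S. and G. Imbens (2025). Identification of average treatment effects in nonparametric panel models. Working paper.

Baier, S. L. and J. H. Bergstrand (2009). Estimating the effects of free trade agreements on international trade flows using matching econometrics. \emph{Journal of International Economics} 77.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Chen, K. and H. D. Chiang (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

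Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Chiang, H. D., K. Kato, Y. Ma and Y. Sasaki (2022). Multiway cluster robust double/debiased machine learning. \emph{Journal of Business \& Economic Statistics} 40.

Chiang, H. D., Y. Ma, J. B. Rodrigue and Y. Sasaki (2021). Dyadic double/debiased machine learning for analyzing determinants of free trade agreements. arXiv preprint.

Deaner, B., C.-W. Hsiang and A. Zeleneev (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{Journal of the American Statistical Association} 99.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

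Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49.

Hoff, P. D., A. E. Raftery and M. S. Handcock (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association} 97.

Hoshino, T. and T. Yanagi (2024). Estimating dyadic treatment effects with unknown confounders. arXiv:2405.16547.

Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

Koltchinskii, V., K. Lounici and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics} 39.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.

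Mantel, N. and W. Haenszel (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute} 22.

Owen, A. B. and P. O. Perry (2009). Bi-cross-validation of the SVD and the nonnegative matrix factorization. \emph{Annals of Applied Statistics} 3.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society} 44.

Th\'epaut, S. and N. Verzelen (2024). Optimal estimation of Schatten norms of a rectangular matrix. \emph{Annals of Statistics} 52.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8.

Valiant, G. and P. Valiant (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}.

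Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47.

Zeleneev, A. (2020). Identification and estimation of network models with nonparametric unobserved heterogeneity. Working paper.

Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup
\end{document}
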